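# ON EFFICIENT ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL IN THE IRREGULAR CASE

Claude

*Autonomous unpublished manuscript*

Suppose that the Fourier coefficients of a signal observed in white noise are bounded by a multiple of $j^{-\alpha}$, where $1/2<\alpha<3/4$. The minimax risk for its integrated square is then polynomially larger than $n^{-1}$. Efromovich and Low showed that ignorance of $\alpha$ costs a further logarithmic factor, and that the minimax rate can be recovered outside a small set of signals.

We show that outside a small set the parametric risk can be recovered, with the efficient constant. A single estimator has the optimal adaptive rate in the worst case and, for every $\alpha>1/2$, is efficient at almost every signal of the class. We also find the optimal order of the risk outside a set of measure $e^{-x}$. In the irregular case, efficiency outside such a set is possible if and only if $x=o(n^{4\alpha-2})$. A modification of the estimator is in addition rate adaptive over all Besov balls.

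**1. Introduction.** The integrated square $\int_0^1f^2$ is the standard example of a smooth functional that cannot always be estimated at the parametric rate; see Ibragimov, Nemirovskii and Khas'minskii (1986), Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). We work with the white noise model written in the trigonometric basis,

$$\eta_j=\theta_j+n^{-1/2}e_j,\qquad j=1,2,\dots,\tag{1.1}$$

where the $e_j$ are iid standard normal. The functional is $F=F(\theta)=\sum\theta_j^2$. The index $j=1$ refers to the constant function, and $j=2l,2l+1$ to frequency $l$. With $\omega_j=\max\{1,\lfloor j/2\rfloor\}$, the parameter spaces are the hyperrectangles

$$H(\alpha,Q)=\{\theta:|\theta_j|\le Q\omega_j^{-\alpha}\text{ for all }j\},\qquad \alpha>1/2.$$

We first recall what is known. In the regular case $\alpha>3/4$ the efficient risk $4F/n$ is asymptotically attainable. In the irregular case $1/2<\alpha<3/4$ put

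$$R(\alpha)=n^{-4(2\alpha-1)/(4\alpha-1)},\qquad B(\alpha)=(\ln n)^{(4\alpha-2)/(4\alpha-1)}.\tag{1.2}$$

The minimax risk is of order $R(\alpha)$. Efromovich and Low (1996) proved that the optimal order for unknown $\alpha$ is $R(\alpha)B(\alpha)$. Their Theorem 3.2 attains this order and gives the bound $CR(\alpha)$ outside an exceptional set. They measure such sets by product priors, their example being

$$\theta_j=\omega_j^{-\alpha}\xi_j,\qquad \xi_j\text{ iid},\quad |\xi_j|\le Q,\quad E\xi_j^2>0,\tag{1.3}$$

and the probability bound they compute is a negative power of $n$. The uniform distribution on $H(\alpha,Q)$ is of the form (1.3).

Laurent and Massart (2000) later obtained oracle inequalities by model selection. Klemelä (2006) studied the constants over $\ell_p$ bodies with $p>2$. Cai and Low (2006) found the adaptive rates over all Besov balls and $\ell_p$ bodies, including the sparse ones. Other models are treated by Giné and Nickl (2008), Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021) and Durastanti (2026). To our knowledge, no published bound for an adaptive minimax estimator is of smaller order than $R(\alpha)$ at a typical signal drawn from (1.3) with $\alpha<3/4$.

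In this paper $R(\alpha)$ is replaced by $(4F+o(1))/n$, the exceptional set is made as small as it can be, and the worst-case rate is kept. To state this, put $Z=2n^{-1/2}\sum\theta_je_j$, which has the law $N(0,4F/n)$. Define the risk and the *remainder risk* of an estimator $T$ by

$$R(T,\theta)=E_\theta(T-F)^2,\qquad r(T,\theta)=E_\theta(T-F-Z)^2.$$

They are related by

$$\big|R(T,\theta)^{1/2}-(4F/n)^{1/2}\big|\le r(T,\theta)^{1/2}\le R(T,\theta)^{1/2}+(4F/n)^{1/2}.\tag{1.4}$$

We call $T$ *efficient* where $r(T,\theta)=o(n^{-1})$. For a prior $\mu$ on $H(\alpha,Q)$ and $x>0$, let

$$r_\mu(T,x)=\inf_{\mathcal N:\ \mu(\mathcal N)\le e^{-x}}\ \ \sup_{\theta\in H(\alpha,Q)\setminus\mathcal N}r(T,\theta).\tag{1.5}$$

This quantity increases with $x$, from the typical remainder risk towards the maximal one. Throughout,

$$s=2\alpha-1,\qquad k=\log_2n,\qquad y=x/n^{4\alpha-2}.$$

The gain comes from predicting the energy at frequencies too high to be observed. Under (1.3) the energies of the dyadic frequency blocks are close to a geometric sequence, and the tail of such a sequence is a Lipschitz function of two consecutive terms. The estimator must use this prediction when it is right and lose only a constant factor when it is wrong.

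Several ingredients are borrowed. The prediction is a stabilized form of the series transformations of Aitken (1926) and Shanks (1955). Goldenshluger and Nemirovski (1997) studied signals obeying an unknown linear differential relation. Gloter and Hoffmann (2007) used noisy block energies to estimate a Hurst index. Self-similarity was used to bound an unobserved bias by Picard and Tribouley (2000) and Giné and Nickl (2010). Our window is chosen by the method of Lepskii (1990), in the form of Goldenshluger and Lepski (2011). The lower bounds combine mixtures, as in Ingster (1986), with the constrained risk argument of Brown and Low (1996).

Section 2 gives lower bounds for (1.5). Section 3 contains the estimator and the main result, Theorem 3.2. Section 4 treats Bayes risks and sparse classes, and Section 5 contains the proofs. The positive constants $c,C$, and the meaning of "large $n$," may depend on the class, the prior and the tuning parameters. They do not depend on $n$, on $x$ or on a competing estimator $T$.

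**2. Lower bounds outside a small set.** The estimators in this section may depend on $\alpha$, $\mu$ and $x$. The first bound applies to all of them. The second is larger by a logarithmic factor and applies to those whose average risk is of parametric order.

THEOREM 2.1. *Let $1/2<\alpha<3/4$. Let $\mu$ be given by* (1.3), *with $\xi_1$ symmetric and $\operatorname{Var}\xi_1^2>0$. The following hold for large $n$.*

(i) *For every estimator $T$ and every $x\ge n^s$,*

$$r_\mu(T,x)\ge c\min\{n^{-1}y^{1/(4\alpha)},\ R(\alpha)\}.\tag{2.1}$$

(ii) *Fix $D>0$. If $\int R(T,\theta)\,d\mu\le D/n$, then for all $x$ with $y\ge C$,*

$$r_\mu(T,x)\ge c\min\{n^{-1}y^{1/(4\alpha)}(\ln y)^{1-1/(4\alpha)},\ R(\alpha)B(\alpha)\}.\tag{2.2}$$

*In* (ii) *the constants also depend on $D$.*

By (1.4), both bounds hold for the ordinary risk as well once $y$ exceeds a large constant.

REMARK 2.1. The proof of (ii) also produces a product prior $\mu_1$ on $H(\alpha,Q)$, depending on $n$, such that $E_{\mu_1}\theta_j^2\asymp j^{-2\alpha}$ and

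$$\mu_1\{\theta:R(T,\theta)\ge cR(\alpha)B(\alpha)\}\ge1/2.$$

Efromovich and Low allow such unevenly scaled priors when they measure their exceptional set. Thus parametric risk under (1.3) cannot be combined with the bound $CR(\alpha)$ uniformly over their whole family of priors. In particular, we do not claim that our exceptional set is contained in theirs.

**3. Adaptive estimators with extrapolation.** Fix an integer $d\ge1$; the choice $d=1$ suffices for the priors (1.3). Fix also a sequence $b_n\to\infty$, growing as slowly as desired, with $3\le b_n\le\ln n$ for large $n$. For $i\ge0$ let $\Lambda_i=\{j:2^i\le j<2^{i+1}\}$ and

$$I_i=\sum_{j\in\Lambda_i}\theta_j^2,\qquad \hat I_i=\sum_{j\in\Lambda_i}(\eta_j^2-n^{-1}),\qquad \tau_u=\sum_{i\ge u}I_i.$$

For an integer $m\ge2$, let $\mathcal A_m$ be the set of real sequences $(a_i)_{i\ge0}$ satisfying some real recurrence

$$a_{i+d}+p_{d-1}a_{i+d-1}+\dots+p_0a_i=0,\qquad i\ge0,$$

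whose characteristic roots have modulus at most $2^{-1/m}$. The coefficients may depend on the sequence, and the roots may be complex or repeated. The sets $\mathcal A_m$ contain zero, are invariant under the shift $(a_i)\mapsto(a_{i+1})$, and increase with $m$.

Put $K_m=2d(4m)^{2d}$, and for $z=(z_0,\dots,z_{2d-1})$ define

$$\Psi_m(z)=\inf_{a\in\mathcal A_m}\Big\{\sum_{i\ge2d}a_i+K_m\max_{0\le i<2d}|z_i-a_i|\Big\}.\tag{3.1}$$

This is the Lipschitz extension of McShane (1934), applied to the map from the first $2d$ terms of a sequence to the sum of the others. When $d=1$ and $|z_1/z_0|\le2^{-1/m}$, it equals Aitken's correction $z_1^2/(z_0-z_1)$. We add it to a projection estimator:

$$T_{m,u}=\sum_{i<u}\hat I_i+\Psi_m(\hat I_{u-2d},\dots,\hat I_{u-1}).\tag{3.2}$$

The window index $u$ ranges over the integers in $[u_0,2k]$, where $u_0=\lceil\log_2(n/b_n)\rceil$. We take $n$ large enough that $u_0>2d$. Set

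$$\sigma_u=2^{u/2}/n,\qquad w_u=36\,\sigma_u(u-u_0+1)^{1/2},$$

$$D_{m,u}=\max_{u\le v\le2k}\big(|T_{m,v}-T_{m,u}|-2K_mw_v\big)_+.$$

Let $\hat u$ be the least minimizer of $D_{m,u}+K_mw_u$, and put $\hat F_m=T_{m,\hat u}$. The role of the bias is played by

$$\delta_{m,u}=\inf_{a\in\mathcal A_m}\sum_{i\ge u-2d}|I_i-a_i|.$$

Write $\|X\|_q=(E_\theta|X|^q)^{1/q}$.

THEOREM 3.1. *If $\tau_{u_0-2d}\le1/b_n$, then*

$$\|\hat F_m-F-Z\|_4\le CK_m\min_{u_0\le u\le2k}(\delta_{m,u}+w_u),\tag{3.3}$$

*where $C$ depends only on $d$.*

Taking $a=0$ gives $\delta_{m,u}\le\tau_{u-2d}$. Up to constants, this recovers the bound of Laurent and Massart (2000) for dyadic projections. In general only the part of the tail that cannot be predicted is charged.

It remains to choose $m$. Let $\hat m$ be the least integer $m\ge2$ for which either $m\ge k$ or

$$\hat I_i\le2^{-2i/m}+18\sqrt k\,\sigma_i\qquad\text{for all integers }i\in[k,2k].\tag{3.4}$$

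The final estimator is $\hat F=\hat F_{\hat m}$. It depends only on the data, $n$, $d$ and $b_n$.

Let $\mathcal P_d(\alpha,Q)$ consist of the priors on $H(\alpha,Q)$ with independent coordinates for which

$$E_\mu I_i=\sum_{l=1}^dv_l2^{-s_li}+O(2^{-(s+1/2)i})\tag{3.5}$$

for some $s=s_1<\dots<s_d$ and real $v_l$ with $v_1>0$. Every prior (1.3) belongs to $\mathcal P_d(\alpha,Q)$. Indeed, for $i\ge1$,

$$E_\mu I_i=2E\xi_1^2\sum_{2^{i-1}\le l<2^i}l^{-2\alpha}=v_12^{-si}+O(2^{-(s+1)i}).$$

THEOREM 3.2. *The estimator $\hat F$ has the following properties for every $Q>0$ and large $n$.*

(i) *If $\alpha>3/4$, then $\sup_{H(\alpha,Q)}r(\hat F,\theta)=o(n^{-1})$. If $\alpha=3/4$, this supremum is at most $Cn^{-1}\ln b_n$.*

(ii) *If $1/2<\alpha<3/4$, then $\sup_{H(\alpha,Q)}r(\hat F,\theta)\le CR(\alpha)B(\alpha)$.*

(iii) *If $1/2<\alpha<3/4$ and $\mu\in\mathcal P_d(\alpha,Q)$, then, simultaneously for all $x>0$,*

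$$r_\mu(\hat F,x)\le C\min\Big\{\frac1{nb_n}+\frac{y^{1/(4\alpha)}[\ln(b_n+y)]^{1-1/(4\alpha)}}n,\ \ R(\alpha)B(\alpha)\Big\}.\tag{3.6}$$

(iv) *We have $r(\hat F,\theta)=o(n^{-1})$ at every fixed $\theta$ such that $I_i=a_i+O(2^{-\rho i})$ for some $a\in\bigcup_m\mathcal A_m$ and $\rho>1/2$.*

By (1.4), parts (i) and (ii) give the worst-case conclusions of Efromovich and Low, in the form of their line (4.14). Their Proposition 4.1 shows that efficiency forces some divergent factor at $\alpha=3/4$. Parts (iii) and (iv) are the improvement.

COROLLARY 3.1. *Let $1/2<\alpha<3/4$ and $\mu\in\mathcal P_d(\alpha,Q)$.*

(i) *For $\mu$-almost every $\theta$,*

$$nR(\hat F,\theta)\to4F(\theta),\qquad \sqrt n(\hat F-F)\Rightarrow N(0,4F(\theta)).$$

*Moreover, $n\int R(\hat F,\theta)\,d\mu\to4\int F\,d\mu$.*

(ii) *For $\mu$ as in Theorem* 2.1, *estimators with $r_\mu(T_n,x_n)=o(n^{-1})$ exist if and only if $x_n=o(n^{4\alpha-2})$. In that case $\hat F$ is such an estimator, for a suitable $b_n$.*

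By part (i), $\hat F$ is among the estimators covered by (2.2). Hence, for the priors of Theorem 2.1, the bound (3.6) has the optimal order throughout the range $y\ge b_n$, logarithm included. As a special case of (3.6), the risk exceeds $CR(\alpha)$ only on a set of measure at most

$$\exp\{-n^{2/(4\alpha-1)}(\ln n)^{1-4\alpha}\}.$$

REMARK 3.1. Part (iv) of the theorem involves no prior. It applies to every Weierstrass function $\sum_lq^l\cos(2\pi2^lt)$ with $|q|<1$, however rough, because its block energies are geometric. It also applies almost surely to a sum of at most $d$ independent centered Gaussian series with coefficient variances $c_l(\omega_j^2+c_l'^2)^{-\alpha_l}$, $\alpha_l>1/2$, all parameters being unknown. To see this, let $s=2\min\alpha_l-1$. Then $I_i$ has standard deviation $O(2^{-(s+1/2)i})$, and its mean is a sum of $d$ geometric terms plus $O(2^{-i})$. Chebyshev's inequality and the Borel–Cantelli lemma give the hypothesis of (iv).

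REMARK 3.2. Condition (3.5) is needed only because the prior is unknown. Let $\mu$ be any given product prior on $H(\alpha,Q)$ with $a_i=E_\mu I_i\ge c2^{-si}$. Use the correction $\hat I_{u-1}\sum_{i\ge u}a_i/a_{u-1}$ in (3.2), and replace $K_m$ by $1+\sup_u\sum_{i\ge u}a_i/a_{u-1}$. This correction is Lipschitz and is exact on multiples of $a$, and the proof of Theorem 3.1 uses nothing else about it. The resulting estimator, which needs no choice of $m$, satisfies (i), (ii) and, for this $\mu$, (iii).

**4. Discussion.**

4.1. *Bayes risk.* Corollary 4.1 of Efromovich and Low bounds the integrated risk of their estimator by $CR(\alpha)$. For absolutely continuous priors, $\hat F$ does asymptotically as well as the Bayes rule that knows the prior.

PROPOSITION 4.1. *Let $1/2<\alpha<3/4$, and let $\mu\in\mathcal P_d(\alpha,Q)$ have absolutely continuous marginals. Then*

$$\frac{\int R(\hat F,\theta)\,d\mu}{\inf_T\int R(T,\theta)\,d\mu}\to1.$$

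4.2. *Sparse classes.* The gain in (3.6) is compatible with the adaptation theorem of Cai and Low (2006), which we now state. Let $\beta>0$, $0<p',q\le\infty$ and $s'=\beta+1/2-1/p'>0$. Let $\Theta$ be a ball of either of the forms

$$\big\{\theta:\|(j^{s'}\theta_j)_j\|_{\ell_{p'}}\le M\big\},\qquad \big\{\theta:\big\|\big(2^{is'}\|\theta_{\Lambda_i}\|_{\ell_{p'}}\big)_i\big\|_{\ell_q}\le M\big\}.$$

Put $p=\min(p',2)$, $t=\beta+1/2-1/p$ and $J_\Theta=(n^p/k)^{1/(1+2pt)}$. Their Theorem 2 provides one estimator $\hat Q$ such that, for every such ball,

$$\sup_\Theta R(\hat Q,\theta)\le\begin{cases}(4+o(1))\,n^{-1}\sup_\Theta F,&p<1+2pt,\\ CkJ_\Theta/n^2,&p\ge1+2pt.\end{cases}\tag{4.1}$$

Apply $\hat Q$ after replacing the observations with $j<2^{u_0}$ by independent pure noise. Truncate the result to $[0,1]$, average over the auxiliary noise, and add $\sum_{i<u_0}\hat I_i$. Call this estimator $G$.

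We use $G$ when large coefficients are detected at high frequencies. Let $\mathrm{He}_l$ be the monic Hermite polynomial of degree $l$, so that $E\,\mathrm{He}_l(z+e_1)=z^l$. Put $V_\nu=E\,\mathrm{He}_{2\nu}(1+e_1)^2$. Let $\Phi$ be the event that

$$\sum_{j\in\Lambda_i}\mathrm{He}_{2\nu}(\sqrt n\,\eta_j)\le5(V_\nu\, i2^i)^{1/2}\tag{4.2}$$

for all integers $i\ge u_0-2d$ and $\hat m\le\nu\le\sqrt k$. Set $\tilde F=\hat F$ on $\Phi$, and $\tilde F=G$ otherwise.

PROPOSITION 4.2. *The estimator $\tilde F$ satisfies* (4.1) *for every ball $\Theta$. It also satisfies parts* (ii) *and* (iii) *of Theorem* 3.2, *and hence Corollary* 3.1 *and Proposition* 4.1.

**5. Proofs.** We use repeatedly that $j/3\le\omega_j\le j$. In particular, $I_i\le C2^{-si}$ on $H(\alpha,Q)$.

PROOF OF THEOREM 2.1. Fix $x\ge n^s$ and a number $\kappa\in[1,\ln n]$, to be chosen later. Put

$$h=\min\{x/2,\ (n^2/\kappa)^{1/(4\alpha-1)}\},\qquad J=\lceil(n^2h/\kappa)^{1/(4\alpha)}\rceil,\qquad \lambda=(h/J)^{1/2}.$$

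Then $h\le J$, so $\lambda\le1$. Also $h\ge n^s/2$ for large $n$.

Let $S=\{J+1,\dots,2J\}$ and $\chi(\xi)=(\xi^2-E\xi_1^2)/Q^2$, so that $|\chi|\le1$. Obtain $\mu_1$ from $\mu$ by multiplying the law of each $\xi_j$, $j\in S$, by the density $1+\lambda\chi$. By the Cauchy–Schwarz inequality, every measurable set $\mathcal E$ satisfies

$$\mu_1(\mathcal E)^2\le(1+\lambda^2)^J\mu(\mathcal E)\le e^h\mu(\mathcal E).\tag{5.1}$$

Let $F_S$ and $Z_S$ be the parts of the sums $F$ and $Z$ indexed by $S$. Then

$$g=E_{\mu_1}F_S-E_\mu F_S=\lambda Q^{-2}\operatorname{Var}(\xi_1^2)\sum_{j\in S}\omega_j^{-2\alpha}$$

satisfies

$$g^2\asymp hJ^{1-4\alpha}\asymp\frac{\kappa J}{n^2}\asymp\min\Big\{\frac{y^{1/(4\alpha)}\kappa^{1-1/(4\alpha)}}n,\ \Big(\frac\kappa{n^2}\Big)^{2s/(2s+1)}\Big\}.\tag{5.2}$$

We next compare the laws of the observations. For $j\in S$ put $z=\sqrt n\,\theta_j$. Then $z^4\le C\kappa/h\le1$. Let $\varphi$ be the standard normal density and $L_z(t)=e^{-z^2/2}\cosh(tz)$. By symmetry, the densities $f_0,f_1$ of $\sqrt n\,\eta_j$ under the two priors satisfy

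$$f_0=\varphi\,E_\mu L_z\ge e^{-1/2}\varphi,\qquad f_1-f_0=\lambda\varphi\,E_\mu\{\chi(\xi_j)(L_z-1)\}.$$

Since $\int(L_z-1)^2\varphi=\cosh(z^2)-1\le z^4$, Jensen's inequality gives

$$\int(f_1-f_0)^2/f_0\le C_1\lambda^2\kappa/h=C_1\kappa/J.$$

Let $P_0,P_1$ be the joint laws of $(\theta,e)$ under $\mu,\mu_1$. Put $\Delta=T-F-Z$ and

$$U=\Delta+(F_S-E_\mu F_S)+Z_S.$$

The variable $U$ is a function of $(\eta_j)_{j\in S}$ and $(\theta_j,e_j)_{j\notin S}$. The second family is independent of the first and has the same law under $P_0$ and $P_1$. Therefore

$$P_1(U>g/2)^2\le e^{C_1\kappa}P_0(U>g/2).\tag{5.3}$$

Under either law, Hoeffding's inequality shows that $F_S$ deviates from its mean by more than $g/8$ with probability at most $2e^{-ch}$. Given $\theta$, the variable $Z_S$ is centered normal with variance at most $CJ^{1-2\alpha}/n$. Thus $|Z_S|>g/8$ has probability at most $2e^{-c\sqrt{h\kappa}}$. For large $n$ it follows that

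$$\begin{aligned}P_0(U>g/2)&\le P_0(|\Delta|\ge g/4)+n^{-2},\\ P_1(U\le g/2)&\le P_1(|\Delta|\ge g/4)+n^{-2}.\end{aligned}\tag{5.4}$$

For a constant $0<\varepsilon\le1/128$, let $\mathcal E=\{\theta:r(T,\theta)\ge\varepsilon g^2\}$. Outside $\mathcal E$ we have $P_\theta(|\Delta|\ge g/4)\le16\varepsilon$. Suppose that

$$P_1(U>g/2)\le1/4.\tag{5.5}$$

Then (5.4) gives $\mu_1(\mathcal E)\ge1/2$, and (5.1) gives $\mu(\mathcal E)\ge e^{-x/2}/4>e^{-x}$. Consequently $r_\mu(T,x)\ge\varepsilon g^2$.

To prove (i), take $\kappa=1$. If $\mu(\mathcal E)>\varepsilon$, then $\mu(\mathcal E)>e^{-x}$ already. Otherwise $P_0(U>g/2)\le17\varepsilon+n^{-2}$, and (5.3) yields (5.5) if $\varepsilon$ is small enough. In both cases (2.1) follows from (5.2).

To prove (ii) we may assume $x\le n^2$. Indeed, $r_\mu(T,x)$ increases with $x$, and at $x=n^2$ the minimum in (2.2) is already $R(\alpha)B(\alpha)$. Choose $0<\zeta\le1/(4\alpha)$ with $nR(\alpha)\ge n^{2\zeta}$. Since $1\le y\le n^2$, (5.2) gives $ng^2\ge cy^\zeta$. By (1.4), $\int r(T,\theta)\,d\mu\le C/n$. Markov's inequality and (5.4) now give

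$$P_0(U>g/2)\le C/(ng^2)\le Cy^{-\zeta}.$$

Take $\kappa=c_2\ln y$ with $c_2=\min\{1/2,\zeta/(2C_1)\}$. If $y$ exceeds a large constant, then $\kappa\in[1,\ln n]$, and (5.3) gives (5.5).

It remains to compare (5.2) with (2.2). If $y\ge n^\zeta$, then $\kappa\asymp\ln n$ and the two agree in order. If $y<n^\zeta$, the first term of each minimum is $o(R(\alpha))$ and is therefore the smaller one, so they again agree. This proves (ii). The case $x=n^2$ gives Remark 2.1. □

The upper bounds rest on the following property of recurrences. It requires no separation between the roots.

LEMMA 5.1. *The function $\Psi_m$ is $K_m$-Lipschitz for the maximum norm. For all $a\in\mathcal A_m$ and $u\ge2d$,*

$$\Psi_m(a_{u-2d},\dots,a_{u-1})=\sum_{i\ge u}a_i.$$

PROOF. Let $a,a'\in\mathcal A_m$ and $c_i=a_i-a_i'$. Let $P(z)=\sum_{l=0}^{2d}p_lz^l$ be the product of the two characteristic polynomials. The sequence $(c_i)$ is summable, and $\sum_lp_lc_{i+l}=0$ for all $i\ge0$. Summation over $i$ gives

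$$P(1)\sum_{i\ge2d}c_i=-\sum_{l=0}^{2d}p_l\sum_{l\le i<2d}c_i.$$

From the location of the roots, $\sum|p_l|\le2^{2d}$ and $|P(1)|\ge(1-2^{-1/m})^{2d}\ge(2m)^{-2d}$. Hence

$$\Big|\sum_{i\ge2d}(a_i-a_i')\Big|\le K_m\max_{0\le i<2d}|a_i-a_i'|.$$

It follows that at $z=(a_0,\dots,a_{2d-1})$ the infimum in (3.1) is attained by $a$. Shift invariance gives the identity for every $u$. Finally, an infimum of $K_m$-Lipschitz functions which is finite at one point is $K_m$-Lipschitz. □

PROOF OF THEOREM 3.1. We omit the subscript $m$. Put

$$X_u=n^{-1}\sum_{j<2^u}(e_j^2-1)-2n^{-1/2}\sum_{j\ge2^u}\theta_je_j,\qquad N_u=|X_u|+\max_{u-2d\le i<u}|\hat I_i-I_i|.$$

Then

$$T_u-F-Z=X_u+\Psi(\hat I_{u-2d},\dots,\hat I_{u-1})-\tau_u.$$

Apply Lemma 5.1 with an arbitrary $a\in\mathcal A$ and take the infimum over $a$. This gives

$$|T_u-F-Z|\le K(\delta_u+N_u).\tag{5.6}$$

Each of the $2d+1$ variables in $N_u$ is a sum of two terms. One is $n^{-1}(\chi_D^2-D)$ with $D\le2^u$. The other is centered normal with variance at most $4\tau_{u_0-2d}/n\le4\sigma_u^2$. Lemma 1 of Laurent and Massart (2000) gives

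$$P\{|\chi_D^2-D|>2\sqrt{Dt}+2t\}\le2e^{-t},\qquad t>0.$$

Together with the normal tail bound, this shows that any such sum $X$ satisfies

$$P\{|X|>\sigma_u(5\sqrt t+2t2^{-u/2})\}\le4e^{-t}.\tag{5.7}$$

Let $l=u-u_0+1$, so that $l\le2^u$, and take $t=4l+t'$. Then

$$P\{N_u>w_u+\sigma_u(10\sqrt{t'}+4t')\}\le4(2d+1)e^{-4l-t'},\qquad t'\ge0.$$

Hence $E(N_u-w_u)_+^4\le C\sigma_u^4e^{-4l}$. Since $\sigma_u^4=4^{l-1}\sigma_{u_0}^4$, the variable $W=\max_u(N_u-w_u)_+$ satisfies $\|W\|_4\le C\sigma_{u_0}$.

Because $\delta_u$ decreases and $w_u$ increases with $u$, (5.6) implies $D_u\le2K(\delta_u+W)$. For any $u$, the definitions of $D_u$ and $\hat u$ give

$$|T_{\hat u}-T_u|\le D_{\min(u,\hat u)}+2Kw_{\max(u,\hat u)}\le3(D_u+Kw_u).$$

Using (5.6) once more, we obtain $|T_{\hat u}-F-Z|\le7K(\delta_u+w_u+W)$. This proves (3.3). □

The next lemma deals with the choice of $m$. Let $\Omega$ be the event that $|\hat I_i-I_i|\le18\sqrt k\,\sigma_i$ for all integers $i\in[k,2k]$.

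LEMMA 5.2. *Fix $M,s>0$ and put $m_1=\lceil4/s\rceil+1$. The following hold for large $n$, uniformly over all $\theta$ with $I_i\le M2^{-si}$ for all $i$.*

(a) *The hypothesis of Theorem* 3.1 *holds, $P(\Omega^c)\le Cn^{-5}$, and $E\{(\hat F-F-Z)^2;\Omega^c\}\le n^{-2}$. On $\Omega$ we have $\hat m\le m_1$.*

(b) *If $m_0\ge2$ is an integer and $\hat m\ge m_0$ on $\Omega$, then*

$$r(\hat F,\theta)\le C\min_{u_0\le u\le2k}(\delta_{m_0,u}^2+w_u^2).\tag{5.8}$$

(c) *Fix $s_0>0$. If some integer $i\in[k,2k]$ satisfies $I_i\ge72\sqrt k\,\sigma_i$ and $I_i>2\cdot2^{-2s_0i}$, then $\hat m>1/s_0$ on $\Omega$.*

PROOF. Since $b_n\le\ln n$, we have $\tau_{u_0-2d}\le C(b_n/n)^s\le1/b_n$ for large $n$. For $i\ge k$, inequality (5.7) applies to $\hat I_i-I_i$ with $u=i$. Taking $t=4k$ gives $P(\Omega^c)\le4(k+1)e^{-4k}\le Cn^{-5}$.

By (3.3) with $u=u_0$, we have $\|\hat F_m-F-Z\|_4\le CK_m$. The Cauchy–Schwarz inequality therefore bounds the expectation in (a) by

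$$Cn^{-5/2}\sum_{m\le k+1}K_m^2=o(n^{-2}).$$

On $\Omega$, condition (3.4) holds for $m=m_1$, because $M2^{-si}\le2^{-si/2}\le2^{-2i/m_1}$ for $i\ge k$. This proves (a).

Under the assumption of (b), part (a) gives

$$r(\hat F,\theta)\le\sum_{m=m_0}^{m_1}r(\hat F_m,\theta)+n^{-2}.$$

Now use (3.3), together with $\delta_{m,u}\le\delta_{m_0,u}$ and $n^{-2}\le w_u^2$.

For (c), let $m\le1/s_0$. On $\Omega$,

$$\hat I_i-18\sqrt k\,\sigma_i\ge I_i/2>2^{-2s_0i}\ge2^{-2i/m},$$

so (3.4) fails. Also $m<k$ for large $n$. □

PROOF OF THEOREM 3.2. Inequality (5.8) always holds with $m_0=2$. Taking $a=0$ gives, uniformly on $H(\alpha,Q)$,

$$r(\hat F,\theta)\le C\min_u\{2^{-2su}+2^u(u-u_0+1)n^{-2}\}.$$

For (i), take $u=u_0$ if $s>1/2$, and $u=\lceil k\rceil$ if $s=1/2$. For (ii), take $2^u\asymp J^*$, where

$$J^*=(n^2/k)^{1/(2s+1)}.$$

This choice is allowed because $J^*/n\to\infty$ and $J^*/n^2\to0$. Both terms are then of order $R(\alpha)B(\alpha)$.

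We turn to (iii). Let $a_i$ be the finite sum in (3.5), and let $m_0=\lceil1/s\rceil$. Then $a\in\mathcal A_{m_0}$, and $a_i\ge c2^{-si}$ for large $i$. Under $\mu$, the energy $I_i$ is a sum of $2^i$ independent terms with values in $[0,C2^{-(s+1)i}]$. Define

$$\mathcal T_x=\{\theta\in H(\alpha,Q):|I_i-a_i|\le C_0(x+i+2)^{1/2}2^{-(s+1/2)i}\text{ for all }i\}.\tag{5.9}$$

For $C_0$ large, Hoeffding's inequality and (3.5) give

$$\mu(\mathcal T_x^c)\le\sum_{i\ge0}2e^{-x-i-2}\le e^{-x}.$$

We first check that $\hat m$ is large enough on $\mathcal T_x$. For a small constant $c_1$, choose $i$ with $c_1J^*\le2^i<2c_1J^*$. Then $i\in[k,2k]$ for large $n$, and

$$\frac{2^{-si}}{\sqrt k\,\sigma_i}=\Big(\frac{J^*}{2^i}\Big)^{s+1/2}.$$

We may therefore fix $c_1$ so that $a_i/2\ge72\sqrt k\,\sigma_i$. Next fix $c_0\in(0,1)$ so small that, for $x\le c_0J^*$ and large $n$, (5.9) implies $I_i\ge a_i/2$ at this index. Lemma 5.2(c), with $s_0=s$, gives

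$$\hat m\ge m_0\ \text{ on }\Omega,\qquad\text{whenever }\theta\in\mathcal T_x\text{ and }x\le c_0J^*.\tag{5.10}$$

Suppose that $k\le x\le c_0J^*$ and $\theta\in\mathcal T_x$. Summing (5.9) gives $\delta_{m_0,u}\le C\sqrt x\,2^{-(s+1/2)u}$ for $u\le2k$. By (5.8),

$$n\,r(\hat F,\theta)\le C\min_u\{y(2^u/n)^{1-4\alpha}+(2^u/n)(u-u_0+1)\}.$$

Put $\ell=\ln(b_n+y)$, and take the least $u\ge u_0$ with $2^u/n\ge(y/\ell)^{1/(4\alpha)}$. Since $x\le J^*$, we have $2^u\le2n^{2/(4\alpha-1)}$, so $u\le2k$ for large $n$. The first term is at most $y^{1/(4\alpha)}\ell^{1-1/(4\alpha)}$. If $u=u_0$, the second is at most $2/b_n$. Otherwise $2^u/n\le2(y/\ell)^{1/(4\alpha)}$ and $u-u_0+1\le C\ell$, so the second is at most $Cy^{1/(4\alpha)}\ell^{1-1/(4\alpha)}$. Together with (ii), this proves (3.6) in the present range.

If $x<k$, then $r_\mu(\hat F,x)\le r_\mu(\hat F,k)\le C/(nb_n)$, which suffices. If $x>c_0J^*$, then $\ell\ge ck$, and the first expression in (3.6) is at least

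$$c\,(n^2J^*/k)^{1/(4\alpha)}\,k/n^2=ckJ^*/n^2\asymp R(\alpha)B(\alpha).$$

In this range (3.6) follows from (ii). Part (iii) is proved.

In (iv) the constants may depend on the fixed $\theta$. Its energies decay geometrically, so Lemma 5.2 applies. Let $P$ be the minimal polynomial of the recurrence for $a$, and let $q<1$ be the largest modulus of its roots, with $q=0$ if $a=0$. Multiplying $P$ by a power of $z$ shows that $a\in\mathcal A_m$ whenever $2^{-1/m}\ge q$. If $q\le2^{-1/2}$, take $m_0=2$.

Otherwise $q=2^{-s_0}$ with $0<s_0<1/2$. Let $z_0$ be a root of modulus $q$, and apply the polynomial $P(z)/(z-z_0)$ of the shift operator to $a$. The result is a multiple of $(z_0^i)$, and it is nonzero by minimality. Hence $|a_i|\ge cn^{-s_0}$ for some $i$ with $\lceil k\rceil\le i<\lceil k\rceil+d$. As $\rho>1/2$, also $I_i\ge cn^{-s_0}/2$ for large $n$. By Lemma 5.2(c), we may take $m_0=\lceil1/s_0\rceil$ in (5.8).

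In both cases $a\in\mathcal A_{m_0}$. With $u=u_0$, (5.8) gives

$$r(\hat F,\theta)\le C(b_n/n)^{2\rho}+C/(nb_n)=o(n^{-1}).\qquad\square$$

PROOF OF COROLLARY 3.1. Take $x=n^s$ in (3.6). Then $r(\hat F,\theta)\le C/(nb_n)$ outside a set of measure at most $\exp(-n^s)$. By the Borel–Cantelli lemma, $nr(\hat F,\theta)\to0$ almost everywhere. Using Theorem 3.2(ii) on the exceptional set, we also get $n\int r(\hat F,\theta)\,d\mu\to0$. Since $\sqrt nZ$ has the law $N(0,4F)$, part (i) follows.

For (ii), let $y_n=x_n/n^{4\alpha-2}$. If $y_n\to0$, take $b_n=\max\{3,\min(\ln n,1/y_n)\}$. The right side of (3.6) is then $o(n^{-1})$. If $y_n$ stays away from zero along a subsequence, (2.1) gives $r_\mu(T_n,x_n)\ge c/n$ along it. □

PROOF OF PROPOSITION 4.1. By independence, the Bayes risk equals $\sum_jE\operatorname{Var}(\theta_j^2\mid\eta_j)$. Let $\pi_j$ be the density of $\theta_j$, and let $t$ be a Lebesgue point with $\pi_j(t)>0$. Then

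$$\int|\pi_j(t+z/\sqrt n)-\pi_j(t)|\,\varphi(z)\,dz\to0.$$

Thus the density of $\eta_j$ at $t$ tends to $\pi_j(t)$. Moreover, the conditional law of $\sqrt n(\theta_j-t)$ given $\eta_j=t$ tends to $N(0,1)$, so that of $\sqrt n(\theta_j^2-t^2)$ tends to $N(0,4t^2)$.

Variance is lower semicontinuous under weak convergence. Fatou's lemma, applied first in $t$ and then in $j$, shows that $n$ times the Bayes risk has lower limit at least $4\sum_jE\theta_j^2$. Corollary 3.1(i) gives the matching upper bound. □

PROOF OF PROPOSITION 4.2. Fix a ball $\Theta$ and write $J=J_\Theta$. On $\Theta$,

$$\sum_{j\in\Lambda_i}|\theta_j|^p\le C2^{-pti},\qquad I_i\le C2^{-2ti},\tag{5.11}$$

where Hölder's inequality is used if $p'>2$. So Lemma 5.2 applies with $s=2t$. By (1.4), the bounds (4.1) for $\tilde F$ follow once we show that

$$r(G,\theta)+E\{(\hat F-F-Z)^2;\Phi\}=\begin{cases}o(n^{-1}),&p<1+2pt,\\O(kJ/n^2),&p\ge1+2pt,\end{cases}\tag{5.12}$$

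uniformly on $\Theta$.

*The estimator $G$.* Let $\theta'$ be $\theta$ with the coordinates $j<2^{u_0}$ set to zero. For large $n$, $F(\theta')=\tau_{u_0}\le1$, so neither truncation nor averaging increases the mean squared error of $\hat Q$ at $\theta'$. By (5.7), $\|X_{u_0}\|_4\le C\sigma_{u_0}$. Hence

$$r(G,\theta)\le2R(\hat Q,\theta')+C/(nb_n),\qquad \|G-F-Z\|_4\le C.\tag{5.13}$$

Since $\theta'\in\Theta$, (4.1) gives the required bound when $p\ge1+2pt$. If $p<1+2pt$, decrease $\beta$ slightly, keeping this inequality and the positivity of $\beta$ and $s'$. For each $\varepsilon>0$ and large $n$, all the vectors $\theta'$ lie in the corresponding ball of radius $\varepsilon$. Then $R(\hat Q,\theta')\le C\varepsilon^2/n$ by (4.1), as required.

*The estimator $\hat F$ on $\Phi$.* Fix an integer $\nu\ge m_1$ so large that $\gamma=(2-p)/(2\nu-p)$ satisfies $\gamma\le1/4$ and $\gamma'=pt(1-\gamma)-\gamma/2>0$. Put $z_j=\sqrt n\,\theta_j$ and

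$$S_i=\sum_{j\in\Lambda_i}z_j^{2\nu},\qquad Y=\max\Big\{1,\ \sup_{i\ge u_0-2d}S_i(i2^i)^{-1/2}\Big\}<\infty.$$

We claim that

$$P(\Phi\cap\Omega)\le C/Y.\tag{5.14}$$

We may assume $Y>20V_\nu^{1/2}$. Choose $i\ge u_0-2d$ with $S_i\ge Y(i2^i)^{1/2}/2$. Let $\hat S_i$ be the left side of (4.2), which has mean $S_i$. On $\Omega$ we have $\hat m\le\nu\le\sqrt k$ for large $n$, so $\hat S_i\le S_i/2$ on $\Phi\cap\Omega$. The expansion

$$\mathrm{He}_{2\nu}(z+e)=\sum_l\binom{2\nu}{l}z^{2\nu-l}\mathrm{He}_l(e)\tag{5.15}$$

and orthogonality give

$$\operatorname{Var}\hat S_i\le C\sum_{j\in\Lambda_i}(1+z_j^{4\nu-2})\le C(2^i+S_i^{2-1/\nu})\le CS_i^2Y^{-1/\nu}.$$

A polynomial $X$ of degree $l$ in Gaussian variables satisfies $\|X\|_q\le(q-1)^{l/2}\|X\|_2$ for $q\ge2$ [Janson (1997), Chapter 5]. Markov's inequality for the moment of order $2\nu$ of $\hat S_i-S_i$ now proves (5.14).

By Hölder's inequality, (5.11) and the identity $n^{p/2}=\sqrt k\,J^{1/2+pt}$, every $i\ge u_0-2d$ satisfies

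$$nI_i\le\Big(\sum_{j\in\Lambda_i}|z_j|^p\Big)^{1-\gamma}S_i^\gamma\le CY^\gamma\sqrt{kJ}\,(J/2^i)^{\gamma'}(i/k)^{\gamma/2}.$$

Take the least $u\ge u_0$ with $2^u\ge J$. Since $J=o(n^2)$, we have $u\le2k$ for large $n$. Summation gives $\tau_{u-2d}\le CY^\gamma\sqrt{kJ}/n$. By (3.3) with $a=0$,

$$\|\hat F_m-F-Z\|_4^2\le CY^{2\gamma}\{kJ/n^2+1/(nb_n)\},\qquad m\le m_1.$$

Combine this with (5.14) by the Cauchy–Schwarz inequality, and use Lemma 5.2(a) on $\Omega^c$. Since $Y^{2\gamma-1/2}\le1$,

$$E\{(\hat F-F-Z)^2;\Phi\}\le C\{kJ/n^2+1/(nb_n)\}.$$

If $p<1+2pt$, then $kJ=o(n)$; otherwise $kJ\ge n$. This completes (5.12). Each hyperrectangle $H(\alpha,Q)$ lies in a ball with $p'=\infty$ and $\beta=\alpha-1/2$, so Theorem 3.2(ii) holds for $\tilde F$.

*The bound* (3.6). As in the proof of Theorem 3.2, it suffices to consider $\theta\in\mathcal T_x$ with $x\le c_0J^*$. Now $s=2\alpha-1$ again. By (5.10), $\hat m\ge m_0\ge1/s$ on $\Omega$. For $i\ge u_0-2d$ and $j\in\Lambda_i$ we have $z_j^2\le Cb_n2^{-si}\le1$. Thus, for every $\nu\ge m_0$,

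$$\sum_{j\in\Lambda_i}z_j^{2\nu}\le2^i(Cb_n2^{-si})^{m_0}\le2^{i/2}.$$

Let $m_0\le\nu\le\sqrt k$ and $A_j=\mathrm{He}_{2\nu}(z_j+e_j)$. By (5.15), $EA_j^2\le V_\nu$ and $V_\nu\ge1$. The representation $\mathrm{He}_l(v)=E(v+\sqrt{-1}\,e_1)^l$ gives $EA_j^{28}\le(C\nu)^{28\nu}\le2^i$ for large $n$. Hence some $A_j$, $j\in\Lambda_i$, exceeds $2^{i/4}$ with probability at most $2^{-5i}$.

The sum of the variables $\min(A_j,2^{i/4})$ over $\Lambda_i$ has mean at most $2^{i/2}$. By the one-sided Bernstein inequality, it exceeds its mean by $L=4(V_\nu i2^i)^{1/2}$ with probability at most

$$\exp\Big\{-\frac{L^2}{2(V_\nu2^i+2^{i/4}L/3)}\Big\}\le e^{-4i}\le2^{-5i}.$$

So (4.2) fails with probability at most $2\cdot2^{-5i}$. Summing over $i$ and $\nu$ and adding $P(\Omega^c)$, we get $P(\Phi^c)\le Cn^{-4}$. By (5.13) and the Cauchy–Schwarz inequality,

$$r(\tilde F,\theta)\le r(\hat F,\theta)+Cn^{-2},$$

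and (3.6) follows for $\tilde F$. The proofs of Corollary 3.1 and Proposition 4.1 use only parts (ii) and (iii) of Theorem 3.2, so they apply to $\tilde F$. □
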